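\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gQ}{\mathcal{Q}}
\newcommand{\M}{\mathfrak{M}_{n,\gamma}}
\newcommand{\wate}{\mathrm{WATE}}
\newcommand{\att}{\mathrm{ATT}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Structure-agnostic Optimality\\ of Doubly Robust Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin and Syrgkanis showed that doubly robust estimators of the weighted average treatment effect (WATE) and of the average treatment effect on the treated (ATT) are minimax optimal when all that is known about the nuisance functions is the accuracy of some black-box estimates. We give a short, self-contained proof of their lower bounds. We fix the estimator and the sample size, and let the nuisance functions oscillate faster and faster. By Bessel's inequality the estimator eventually fails to notice the oscillation, while the treatment effect remains displaced by the product of the two amplitudes. One affine perturbation handles both estimands and every ordering of the nuisance errors. No mixture of hypotheses, Hellinger bound, balanced partition or Taylor expansion is needed. The resulting bounds are non-asymptotic, have explicit constants, and hold at every quantile level.
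\end{abstract}

\section{Introduction}

Treatment effects are routinely estimated in two stages. One first fits the propensity score and the outcome regression with generic learning methods, and then inserts the fits into a doubly robust estimator \citep{rrz,dml}. The squared error of the result is at most of order $1/n$ plus the product of the mean-squared errors of the two fits. The structure-agnostic framework of \citet{bkw} asks whether any second stage can do better when the accuracy of the fits is the only information available.

\citet{js24} answered this question in the negative for the WATE and the ATT. Let $e_n$, $e_n'$ and $f_n$ bound the mean-squared errors for the control regression, the treated regression and the propensity score, and let $w$ be the weight function. Their Theorems 1 and 2 give the respective lower bounds
\begin{equation}\label{eq:js}
\Omega\bigl(\max\{e_n,e_n'\}\,f_n\,\|w\|_\infty^2+\|w\|_2^2/n\bigr)
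\qquad\text{and}\qquad
\Omega\bigl(e_nf_n+1/n\bigr)
\end{equation}
on the squared error. We reprove both from first principles, for arbitrary measurable fits and bounded weights. The $1/n$ terms in \eqref{eq:js} tacitly require that the error bounds not be much smaller than $1/n$. We make this condition explicit and show that it is necessary (Remark~\ref{rem:small}).

\subsection{Technical contributions}

The earlier proofs that we know of use the method of fuzzy hypotheses. \citet{js24} cut the covariate space into many cells that balance the weight exactly, and attach random signs to pairs of cells. They control the resulting mixture of product measures with a Hellinger bound of \citet{rtlv}. Their nuisance functions are nonlinear in the signs. For the WATE this leads to two constructions per treatment arm, according to which error is larger, each analyzed by a series expansion. The ATT needs a further construction and a second balancing lemma. Concurrently, \citet{bkdb} obtained the product term for a counterfactual mean under one ordering of the errors. \citet{js25} later covered a broad class of functionals, using mixtures built from two-step perturbations and ham-sandwich partitions. \citet{jms} use mixtures for the partially linear model. A Lean formalization of a lower bound for the unweighted effect is reported by \citet{ts}; we have not examined its code.

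Our proof rests on two simplifications.

\paragraph{An affine perturbation.}
Let $r$ be a fair random sign, and multiply the probability of entering one treatment arm by $1+br$. The sign has mean $0$ in the population, but mean $b$ within that arm. Now add $a(b-r)$ to the outcome regression of the arm. This averages to $0$ among the units whose outcome is seen, and to exactly $ab$ in the population. As in \citet{js24}, the point is to make the joint density affine in the sign. Here the two nuisance functions are affine in it as well, and their errors are governed separately by $a$ and $b$. This removes the case distinction and the series expansions.

\paragraph{A limit in place of a mixture.}
In a minimax problem the distribution is chosen after the estimator. We may therefore read $r$ off the $k$th binary digit of a covariate and send $k\to\infty$, with the estimator and $n$ fixed. The probability of each fixed event converges to its unperturbed value, which replaces the Hellinger bound. The first-order change in the estimand vanishes in the same limit, which replaces the balancing lemmas.

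The limiting device is not new. Its closest use is by \citet[Section~4]{suth}, who combines oscillating families with setwise convergence of product laws to study conditional independence testing. Our Lemma~\ref{lem:osc} is a special case of the convergence statement there, and we include a proof. Setwise convergence of product laws appears in estimation theory as early as \citet{lcs}, and \citet{rr} and \citet{sp} hide dependence in the fine structure of a covariate. To pass from probabilities of events to estimation error we use the identity of \citet{ghosh} and \citet{pratt} for the length of a confidence interval. The $1/n$ terms come from a standard change of measure. What we add is the affine perturbation, and the observation that with it these elementary tools give the whole theorem.

\subsection{Notation}

The covariate $X$ is uniform on $[0,1]^K$, and all functions and estimators are measurable. For a function $v$ on $[0,1]^K$ we abbreviate $\E[v(X)]$ to $\E[v]$, and $\|v\|_r$ is its $L^r$ norm. We write $P^n$ for the law of $n$ independent draws from $P$.

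\section{The structure-agnostic estimation problem}

We observe $n$ independent copies of $(X,D,Y)$, where the treatment $D$ and the outcome $Y$ are binary. A lower bound in this model also applies to any larger model, such as one with general outcomes or an unknown covariate law. Put
\[
m(x)=\E[D\mid X=x],\qquad g_d(x)=\E[Y\mid D=d,X=x],\qquad \pi_1=m,\quad \pi_0=1-m.
\]
With respect to Lebesgue measure times counting measure, the law $P$ of one observation has density
\begin{equation}\label{eq:density}
p(x,d,1)=\pi_d(x)g_d(x),\qquad p(x,d,0)=\pi_d(x)-\pi_d(x)g_d(x).
\end{equation}
We use $P$ as shorthand for the triple $(m,g_0,g_1)$ that generates it. For a given bounded weight $w$, the estimands are
\[
\theta^{\wate}(P)=\E[w(g_1-g_0)],\qquad
\theta^{\att}(P)=\frac{\E[m(g_1-g_0)]}{\E[m]}.
\]
The average treatment effect is the case $w\equiv1$.

The statistician is given fixed estimates $\hat m,\hat g_0,\hat g_1$, which define $\hat\pi_d$, $\hat p$ and $\hat P$ in the same way. The only knowledge about the truth is that it lies in
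\[
\gF=\Bigl\{(m,g_0,g_1)\text{ with values in }[0,1]:\
\|g_0-\hat g_0\|_2^2\le e_n,\ \ \|g_1-\hat g_1\|_2^2\le e_n',\ \ \|m-\hat m\|_2^2\le f_n\Bigr\}.
\]
We call $e_n,e_n',f_n$ the \emph{budgets} of $g_0,g_1,m$, and set $\bar e_n=\max\{e_n,e_n'\}$.

\section{Main results}

Fix $\gamma\in(0,1)$ and write $q=1-\gamma$. Following \citet{js24}, we measure the difficulty of estimating $\theta$ by the minimax quantile risk
\[
\M=\inf_T\,\sup_{P\in\gF}\gQ_{P,q}\bigl(|T-\theta(P)|^2\bigr),
\qquad
\gQ_{P,q}(Z)=\inf\{z:P^n(Z\le z)\ge q\},
\]
where $T$ ranges over all estimators. We make the same assumption on the fits as they do.

\begin{assumption}\label{as:c}
For some $c\in(0,1/2)$, the functions $\hat m,\hat g_0,\hat g_1$ take values in $[c,1-c]$.
\end{assumption}

\begin{theorem}\label{thm:wate}
Let Assumption~\ref{as:c} hold, and let $\rho>0$ be the measure of the set $A=\{x:|w(x)|\ge\|w\|_\infty/2\}$. If $\bar e_n,f_n\le c^2\rho$, then
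\[
\M^{\wate}\ \ge\ \max\Bigl\{\frac{q^2}{16}\,\bar e_nf_n\|w\|_\infty^2,\ \
\frac{cq^4}{18}\min\Bigl\{\bar e_n,\frac1n\Bigr\}\|w\|_2^2\Bigr\}.
\]
\end{theorem}

\begin{remark}[Known baseline]\label{rem:baseline}
With $e_n'$ in place of $\bar e_n$, Theorem~\ref{thm:wate} needs Assumption~\ref{as:c} only for $\hat m$ and $\hat g_1$. It then holds even if $g_0=\hat g_0$ is known, for example if $g_0\equiv0$.
\end{remark}

\begin{theorem}\label{thm:att}
Let Assumption~\ref{as:c} hold, and let $V$ be the variance of $\hat g_1(X)-\hat g_0(X)$. If $\bar e_n,f_n\le c^2/4$, then
\[
\M^{\att}\ \ge\ \max\Bigl\{\frac{q^2}{4}\,e_nf_n,\ \
\frac{cq^4}{18}\min\Bigl\{\bar e_n,\frac1n\Bigr\},\ \
\frac{cq^4}{18}\,V^2\min\Bigl\{f_n,\frac1n\Bigr\}\Bigr\}.
\]
\end{theorem}

\citet{js24} assume that the budgets tend to zero, so the smallness conditions in both theorems hold for all large $n$.

\begin{remark}[Very small budgets]\label{rem:small}
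When $\bar e_n=\Omega(1/n)$, the two theorems give \eqref{eq:js}. Some such condition is needed, because $\gF$ shrinks to a point as the budgets vanish. It is implicit in the original proof, which moves $\hat g_1$ by an amount of order $n^{-1/2}$. More precisely, for fixed fits and a fixed nonzero weight, the first bound in \eqref{eq:js} is true if and only if $\bar e_n=\Omega(1/n)$. The second is true if and only if $\bar e_n+f_n\one\{V>0\}=\Omega(1/n)$. Our theorems thus yield \eqref{eq:js} in every case in which it holds.
\end{remark}

\begin{remark}[Stronger norms]\label{rem:norms}
Suppose that $\gF$ is defined with the $L^r$ norm, for some $2\le r\le\infty$. Then Theorem~\ref{thm:att} is unchanged, and Theorem~\ref{thm:wate} holds with its right side multiplied by $\rho^2$. For a fixed weight the rates are therefore the same.
\end{remark}

Remarks~\ref{rem:baseline}--\ref{rem:norms} are verified in Appendix~\ref{app:remarks}. We also note that the original theorems are stated for $\gamma\in(1/2,1)$, which by the definition of $\gQ$ means quantiles below the median, whereas a test between two hypotheses bounds quantiles above the median. We allow every $\gamma\in(0,1)$, so both readings are covered.

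\section{Proof of Theorem~\ref{thm:wate}}\label{sec:proof}

The sample size $n$ is fixed throughout, and all limits of sequences are taken as $k\to\infty$.

\subsection{Preliminaries}

Let $x^{(1)}$ be the first coordinate of $x$, and let
\[
r_k(x)=(-1)^{\lfloor 2^kx^{(1)}\rfloor},\qquad k\ge1,
\]
be the Rademacher functions. They take the values $\pm1$ and are orthonormal in $L^2([0,1]^K)$. By Bessel's inequality, the inner products of a fixed $L^2$ function with an orthonormal sequence tend to zero. In particular,
\begin{equation}\label{eq:bessel}
\E[vr_k]\to0\qquad\text{for every bounded }v.
\end{equation}

\begin{lemma}\label{lem:osc}
Suppose that $P_k$ has density $\hat p(x,d,y)+h(x,d,y)r_k(x)$, where $h$ is bounded and does not depend on $k$. Then $P_k^n\to\hat P^n$ setwise, that is, $P_k^n(E)\to\hat P^n(E)$ for every event $E$.
\end{lemma}

\begin{proof}
Expand the product of the $n$ densities, multiply by $\one_E$, and sum over the binary variables. This gives
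\[
P_k^n(E)-\hat P^n(E)=\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}\int H_I(x_1,\dots,x_n)\prod_{i\in I}r_k(x_i)\,dx_1\cdots dx_n,
\]
where the $H_I$ are bounded and do not depend on $k$. For each nonempty $I$, the functions $\prod_{i\in I}r_k(x_i)$, $k\ge1$, are orthonormal, since their inner products are $(\E[r_kr_l])^{|I|}$. By Bessel's inequality, each of the finitely many terms tends to zero.
\end{proof}

The next lemma says that an accurate estimator would have to be close, under the single law $\hat P^n$, to every point of an interval.

\begin{lemma}\label{lem:cover}
Let $\theta$ be either estimand, and let $L\in\R$.
\begin{enumerate}
\item[(i)] Suppose that for each $t\in[-1,1]$ there are $P_k\in\gF$ with $\theta(P_k)\to\theta(\hat P)+tL$ and $P_k^n\to\hat P^n$ setwise. Then $\M\ge q^2L^2$.
\item[(ii)] Suppose that for each $t\in[-1,1]$ there is $P\in\gF$ with $\theta(P)=\theta(\hat P)+tL$ and $P^n(E)^2\le3\hat P^n(E)$ for every event $E$. Then $\M\ge q^4L^2/9$.
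\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be an estimator with worst-case quantile risk $s_0^2<\infty$, where $s_0\ge0$. Distribution functions are right-continuous, so $P^n(|T-\theta(P)|\le s_0)\ge q$ for all $P\in\gF$. Take $s>s_0$ and put $E_z=\{|T-z|\le s\}$. By Fubini's theorem,
\begin{equation}\label{eq:length}
\int_\R\hat P^n(E_z)\,dz=2s.
\end{equation}
Let $z=\theta(\hat P)+tL$ with $t\in[-1,1]$. In case (i), $E_z$ contains $\{|T-\theta(P_k)|\le s_0\}$ for all large $k$, so $\hat P^n(E_z)=\lim P_k^n(E_z)\ge q$. In case (ii), $\hat P^n(E_z)\ge P^n(E_z)^2/3\ge q^2/3$. These points $z$ fill an interval of length $2|L|$. Hence \eqref{eq:length} gives $s\ge q|L|$ in case (i) and $s\ge q^2|L|/3$ in case (ii). Now let $s\downarrow s_0$.
\end{proof}

\subsection{The lower bound construction}

Choose an arm $d\in\{0,1\}$ and two functions $a,b$ on $[0,1]^K$. Define $P_k$ by
\begin{equation}\label{eq:construction}
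\pi_d=\hat\pi_d\,(1+br_k),\qquad g_d=\hat g_d+a\,(b-r_k),
\end{equation}
together with $\pi_{1-d}=1-\pi_d$ and $g_{1-d}=\hat g_{1-d}$.

\begin{lemma}\label{lem:construction}
Suppose that $|2a|\le c$ and $|b|\le c$, that $\|2a\|_2^2$ is at most the budget of $g_d$, and that $\|b\|_2^2\le f_n$. Then $P_k\in\gF$ for every $k$, and $P_k^n\to\hat P^n$ setwise.
\end{lemma}

\begin{proof}
We have $|m-\hat m|\le|b|$ and $|g_d-\hat g_d|\le|2a|$ pointwise, so $P_k\in\gF$ by Assumption~\ref{as:c}. Since $r_k^2=1$,
\[
(1+br_k)(b-r_k)=-(1-b^2)\,r_k,
\]
and therefore
\[
\pi_dg_d=\hat\pi_d\hat g_d+\hat\pi_d\bigl(b\hat g_d-a(1-b^2)\bigr)r_k.
\]
The functions $\pi_d$, $\pi_{1-d}$ and $\pi_{1-d}g_{1-d}$ also differ from their unperturbed versions by a fixed bounded function times $r_k$. By \eqref{eq:density} so does the density, and Lemma~\ref{lem:osc} applies.
\end{proof}

\subsection{The product term}\label{sec:product}

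We may assume that $\|w\|_\infty>0$. Let $d$ be an arm with budget $\bar e_n$. For $t\in[-1,1]$, use \eqref{eq:construction} with
\[
a=\frac t2\sqrt{\bar e_n/\rho}\;\operatorname{sign}(w)\one_A,\qquad b=\sqrt{f_n/\rho}\;\one_A.
\]
Lemma~\ref{lem:construction} applies because $\bar e_n,f_n\le c^2\rho$. By \eqref{eq:bessel},
\[
\theta^{\wate}(P_k)-\theta^{\wate}(\hat P)=(2d-1)\,\E[wa(b-r_k)]\ \to\ (2d-1)\,\E[wab]=tL,
\]
where $L$ does not depend on $t$ and
\[
|L|=\frac{\sqrt{\bar e_nf_n}}{2\rho}\,\E[|w|\one_A]\ \ge\ \frac14\sqrt{\bar e_nf_n}\,\|w\|_\infty.
\]
Lemma~\ref{lem:cover}(i) gives the first bound of Theorem~\ref{thm:wate}.

\subsection{The parametric term}\label{sec:parametric}

For the second bound it is enough to move a single nuisance function.

\begin{lemma}\label{lem:shift}
Let $v$ be one of $\hat m,\hat g_0,\hat g_1$, let $\varepsilon$ be the corresponding budget, and put $\delta=\bigl(\frac c2\min\{\varepsilon,1/n\}\bigr)^{1/2}$, so that $2\delta\le\sqrt\varepsilon$. If $|u|\le c$ and $\|u\|_2\le\delta$, then replacing $v$ by $v+u$ in $\hat P$ gives a law $P\in\gF$ with $P^n(E)^2\le3\hat P^n(E)$ for every event $E$.
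\end{lemma}

\begin{proof}
Membership in $\gF$ is immediate. The likelihood ratio of $\mathrm{Bernoulli}(v+u)$ to $\mathrm{Bernoulli}(v)$ has, under the latter, second moment
\[
\frac{(v+u)^2}{v}+\frac{(1-v-u)^2}{1-v}=1+\frac{u^2}{v(1-v)}\le1+\frac{2u^2}{c}.
\]
The ratio $\ell=dP/d\hat P$ is this Bernoulli ratio, except that for $v=\hat g_d$ it equals $1$ on $\{D\ne d\}$. Hence $\E_{\hat P}[\ell^2]\le1+2\delta^2/c\le1+1/n$. By the Cauchy--Schwarz inequality, $P^n(E)^2\le(1+1/n)^n\hat P^n(E)\le3\hat P^n(E)$.
\end{proof}

With the same arm $d$ as before, take $v=\hat g_d$ and $u=t\delta w/\|w\|_2$ for $t\in[-1,1]$. After changing $w$ on a null set, we may assume that $|w|\le\|w\|_\infty$ everywhere. Since $\|w\|_2\ge\sqrt\rho\,\|w\|_\infty/2$, we have
\[
|u|\le2\delta/\sqrt\rho\le\sqrt{\bar e_n/\rho}\le c,
\]
so Lemma~\ref{lem:shift} applies. The WATE changes by $tL$, where $L=(2d-1)\delta\|w\|_2$. Lemma~\ref{lem:cover}(ii) gives the second bound, and Theorem~\ref{thm:wate} is proved. \qed

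\section{Conclusion}

The product of the nuisance errors is the confounding bias caused by one binary variable. This variable is recorded in the data, as a digit of the covariate, but no fixed estimator can attend to all digits. Our proof uses nothing beyond this fact, and it works because the structure-agnostic class allows arbitrarily fast oscillation. Smoothness assumptions limit the frequency, and for such classes quantitative mixture bounds like that of \citet{rtlv} remain the appropriate tool.

\appendix

\section{Proof of Theorem~\ref{thm:att}}\label{app:att}

Every member of $\gF$ has $\E[m]\ge c-\sqrt{f_n}\ge c/2$, so the ATT is well defined.

\paragraph{The product term.}
Since $\E_P[Y]=\E[mg_1+(1-m)g_0]$, we can write
\[
\theta^{\att}(P)=\frac{\E_P[Y]-\E[g_0]}{\E_P[D]}.
\]
For $t\in[-1,1]$, use \eqref{eq:construction} with $d=0$ and the constants $a=t\sqrt{e_n}/2$ and $b=\sqrt{f_n}$. Lemma~\ref{lem:construction} applies, and setwise convergence gives $\E_{P_k}[Y]\to\E_{\hat P}[Y]$ and $\E_{P_k}[D]\to\E_{\hat P}[D]$. Moreover $\E[g_0]=\E[\hat g_0]+ab$, because $\E[r_k]=0$. Hence
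\[
\theta^{\att}(P_k)\ \to\ \theta^{\att}(\hat P)-t\,\frac{\sqrt{e_nf_n}}{2\,\E[\hat m]}.
\]
As $\E[\hat m]\le1$, Lemma~\ref{lem:cover}(i) gives the first bound.

\paragraph{The parametric terms.}
We apply Lemma~\ref{lem:shift} and Lemma~\ref{lem:cover}(ii) twice. First take $v=\hat g_d$, where $d$ is an arm with budget $\bar e_n$, and the constant $u=t\delta$. The ATT changes by $(2d-1)t\delta$, which gives the second bound.

Next put $\hat\tau=\hat g_1-\hat g_0$, and take $v=\hat m$ and $u=t\delta(\hat\tau-\E[\hat\tau])$, where $\delta$ is now defined from the budget $f_n$. Since $|\hat\tau|\le1$, we have $|u|\le2\delta\le\sqrt{f_n}\le c$ and $\|u\|_2\le\delta$. Since $\E[u]=0$, the denominator of the ATT is unchanged, and the ATT changes by $\E[u\hat\tau]/\E[\hat m]=t\delta V/\E[\hat m]$. This gives the third bound. \qed

\section{Proofs of Remarks~\ref{rem:baseline}--\ref{rem:norms}}\label{app:remarks}

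\paragraph{Remark~\ref{rem:baseline}.}
Take $d=1$ in Sections~\ref{sec:product} and~\ref{sec:parametric}, with $e_n'$ in place of $\bar e_n$. The proof then never alters $\hat g_0$, and uses only that it takes values in $[0,1]$.

\paragraph{Remark~\ref{rem:small}.}
The two conditions are sufficient by Theorems~\ref{thm:wate} and~\ref{thm:att}. For necessity, consider the estimator $T\equiv\theta(\hat P)$, which ignores the data. Let $P\in\gF$ and $\tau=g_1-g_0$, so that $\|\tau-\hat\tau\|_2\le2\sqrt{\bar e_n}$. The Cauchy--Schwarz inequality gives
\[
\M^{\wate}\le4\,\bar e_n\|w\|_2^2.
\]
For the ATT, we have $\E[\hat m(\hat\tau-T)]=0$, and therefore
\[
\theta^{\att}(P)-T=\frac{\E[m(\tau-\hat\tau)]+\E[(m-\hat m)(\hat\tau-T)]}{\E[m]}.
\]
Here $\E[m]\ge c/2$ and $|\hat\tau-T|\le2$, and $\hat\tau=T$ almost everywhere if $V=0$. Hence
\[
\M^{\att}\le\frac{16}{c^2}\Bigl(\sqrt{\bar e_n}+\sqrt{f_n}\,\one\{V>0\}\Bigr)^2.
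\]
In both cases, a risk of order at least $1/n$ forces the stated condition.

\paragraph{Remark~\ref{rem:norms}.}
Every perturbation in Appendix~\ref{app:att} is bounded pointwise by $\sqrt\varepsilon$, where $\varepsilon$ is the budget of the perturbed function. It therefore satisfies the constraint in every $L^r$ norm. In Sections~\ref{sec:product} and~\ref{sec:parametric} the pointwise bound is $\sqrt{\varepsilon/\rho}$. Running that proof with all three budgets multiplied by $\rho$ restores the bound $\sqrt\varepsilon$, and costs at most a factor $\rho^2$.

\end{document}
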